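# Recollection Is the Resolvent of Replay: Exact Data Attribution in Adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learner collects its own data, the influence of a training occurrence includes its effect on everything collected afterward. Replaying the log misses this effect. We show that randomizing the training weights recovers it exactly. In episodic environments, the interventional influence becomes the conditional mean of a resolvent applied to the replay influences. The identity holds at any step size and is evaluated for all occurrences in one backward pass. It has a finite counterpart: under overlap, replaying the same log with feedback-adjusted weights has exactly the law of a recollected run. For replay-stable learners, one run suffices as soon as the number of randomized rounds diverges, and no gradient-based method attains a better rate.

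## 1 Introduction

Data attribution asks how a trained model depends on each piece of its training data. On a fixed dataset the question has a mechanical answer: attach a weight to every example and differentiate the training run. One backward pass returns all the derivatives.

Bandits, reinforcement learning and language-model post-training do not fit this scheme, because the model chooses its next data. Rege [1] separated the two counterfactuals that arise. *Replay* sends a perturbed learner through the recorded log, while *recollection* lets it gather a new future. That paper shows that the two can have opposite signs. It also shows that recollection is identified from the law of the training process when the learner acts only through a known policy. In practice, however, one holds a single run. This leaves the question of whether one backward pass through one log can be both exact on average and accurate on that run.

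The two-step bandit of [1] shows the obstacle and the remedy. Let both arms pay 1 and be equally likely at round 2, and let the step size be $\eta$. If the second interaction has weight $w$, the final probability of arm 1 is larger by $\tanh(\eta w)$ after pulling arm 1 than after pulling arm 0. In an ordinary run, moving probability between the arms therefore changes the outcome at rate $\tanh\eta$. Recent methods [2, 3] in effect treat a change of probability as a change of weight, and so use the slope $\eta/\cosh^2\eta$. For large $\eta$ the true rate tends to one and the slope tends to zero. Now train with a weight $W$ uniform on $[0,1]$. Integration by parts gives
$$
\mathbb E\tanh(\eta W)=\mathbb E\big[(1-W)\,\eta/\cosh^2(\eta W)\big].
$$
The change of probability has become a change of weight, with no error.

This paper shows that the exchange can be made at all rounds at once. Let $M_{ts}$ be the replay influence of occurrence $t$ on the log-probability of the actions at round $s$. With exponentially distributed weights, the $t$-th entry of
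$$
(\mathrm{Id}-M)^{-1}\,\mathcal I^{\mathrm{rep}}
$$
has conditional mean exactly $\mathcal I_t^{\mathrm{int}}$, the interventional influence. An explicit diagonal factor extends the formula to weights that equal one in all but a fraction $\gamma$ of the $T$ rounds. The formula is the derivative of an exact reduction of adaptive training to a differentiable algorithm on a fixed log.

We then determine what one run can deliver. For learners that are stable under replay, the error is $O((\gamma T)^{-1/2})$ relative to the scale of the replay–intervention gap, in any dimension. A matching lower bound holds for every method that sees the evaluation functional only through its value and derivatives at the final model. For the original unit-weight target of [1], the best relative error of such methods is $\Theta(T^{-1/3})$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the exact identities, Section 5 the single-run guarantees, and Section 6 the lower bounds. Proofs are in the appendices.

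## 2 Related work

Differentiating a training run with respect to example weights is an established attribution method for exogenous data [4, 5]. The conditional interventional target, its structural decomposition and its identification by change of measure are due to Rege [1]. Differentiating that change of measure gives a score-function estimator, known in meta-learning as the sampling correction [6]. It is unbiased but noisy.

The closest work propagates feedback by linearization. Gould et al. [2] derive on-policy influence for expected-gradient dynamics and then substitute batch averages. Their Corollary 1 already expresses an event's influence through the influences of the later events that it makes more likely. Liu et al. [3] derive a similar recursion for PPO, with a first-order approximation guarantee. In meta-learning, Tang [7] showed that linearizing the score function sharply reduces variance at the cost of bias, and Vuorio et al. [8] showed that such bias matters in practice. The form of the recursion is therefore known. What is new here is a version that is exact for the sampled process, its finite counterpart, and matching single-run bounds.

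Rejection sampling simulates a bandit algorithm exactly from a log [9, 10], but its output is discontinuous in the perturbation, a general obstacle discussed in [11]. Discrete variables generally admit no exact pathwise gradient [12]. Section 4.2 avoids both problems because all interactions look alike at weight zero.

The one-dimensional integration by parts that we use is classical. Zhang and Cutkosky [13] use its exponential case to turn increments into expected gradients in nonsmooth optimization. Related devices appear in Chung's unbiased weight maximization [14] and Rolfe's spike-and-exponential smoothing [15].

### 2.1 A comparison of guarantees

The last column below refers to the stable learners of Section 5, for which the replay–intervention gap has scale $G$.

| Method | Exact in mean | Differentiable | Worst-case error from one run |
|---|---|---|---|
| Replay [4, 5] | no | yes | order $G$ |
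| Change of measure [1, 6] | yes | yes | at least order $G\sqrt T$ |
| Linearized feedback [2, 3] | no | yes | at least order $G$ |
| Rejection sampling [9, 10] | yes | no | no derivative estimate |
| This paper | yes | yes | order $G/\sqrt{\gamma T}$ |

## 3 Problem Formulation

### 3.1 Episodic adaptive learning

At round $s\in\{1,\dots,T\}$, a learner in state $\theta_s$ draws an interaction $Z_s$ from a finite set $\mathcal Z_s$ with law
$$
K_s^{\theta_s}(z)=\nu_s(z)\,\pi_s^{\theta_s}(z). \tag{1}
$$
The known factor $\pi_s^\theta(z)>0$ is the product of the learner's action probabilities. The unknown factor $\nu_s$ collects context, transition and reward probabilities. An interaction may be a bandit round, a whole episode, or a prompt with a group of responses. This is the action-only class of [1], restricted to environments that reset between rounds. The factor $\nu_s$ may vary arbitrarily with $s$.

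Given a weight $w_s\ge0$, the learner moves to $\theta_{s+1}=U_s(\theta_s,Z_s,w_s)$. Weight zero means that the interaction is not learned from:
$$
U_s(\theta,z,0)\ \text{ does not depend on } z. \tag{2}
$$
The state space is any measurable space. It can hold optimizer moments, a partially accumulated batch, or a buffer stored as a weighted measure. A known functional $F$ evaluates $\theta_{T+1}$.

Running the updates along a fixed log defines the *replay functions*
$$
f(z_{1:T};w)=F(\theta_{T+1}),\qquad \ell_s(z_{1:s};w_{1:s-1})=\log\pi_s^{\theta_s}(z_s).
$$
We assume that they are continuously differentiable in the weights, and write $\partial_t=\partial/\partial w_t$.

### 3.2 Random weights

A *profile* is a nonincreasing Lipschitz function $q:[0,\infty)\to[0,\infty)$ that vanishes on $[p,\infty)$ for some $p\le1$. Each round draws a fresh uniform variable $\xi_s\in[0,1]$, independent of $Z_s$ and of the past. Its training weight and *multiplier* are
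$$
W_s=q(\xi_s),\qquad m_s=-\xi_s\,q'(\xi_s).
$$
Let $\mathcal F_s$ be generated by $Z_{1:s}$ and $\xi_{1:s}$.

Our main example is
$$
q_\gamma(u)=\min\Big\{1,\ \tfrac2\gamma\big(1-\tfrac\gamma2-u\big)_+\Big\},\qquad p=1-\tfrac\gamma2 .
$$
The weight equals one with probability $1-\gamma$. Otherwise it is, with equal chances, zero or uniform on $[0,1]$.

In Theorem 1 we also allow $q(u)=(\log(1/u))_+$, provided that the replay functions and their derivatives grow at most polynomially in $w$. This gives standard exponential weights and $m_s\equiv1$.

### 3.3 Replay and conditional intervention

Let $H_t(z_{1:t};w)$ be the expected terminal value when the weights are $w$, the first $t$ interactions are fixed, and the rest are recollected. Averaging over the future weights gives $V_t$:
$$
H_T=f,\qquad H_{s-1}=\sum_{z_s}\nu_s(z_s)e^{\ell_s}H_s,\qquad
V_t(z_{1:t};w_{1:t})=\mathbb E\,H_t(z_{1:t};w_{1:t},W_{t+1:T}).
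$$
Following [1], the replay influence, the interventional influence and the deletion effect of occurrence $t$ are
$$
\mathcal I_t^{\mathrm{rep}}=\partial_tf,\qquad
\mathcal I_t^{\mathrm{int}}=\partial_tV_t,\qquad
\Delta_t^{\mathrm{int}}=V_t\big|_{w_t=0}-V_t,
$$
all evaluated on the realized run. They refer to the algorithm that was actually run, including its random weights. The unit-weight target of [1] is $\mathcal I_t^{\mathrm{unit}}=\partial_tH_t(Z_{1:t};\mathbf 1)$, which we treat in Section 5.2.

## 4 Closing the Adaptive Gap

### 4.1 The Resolvent Identity

Set $M_{ts}=\partial_t\ell_s$ on the realized run. This matrix is strictly upper triangular, so we may define
$$
\widehat{\mathcal I}=\big(\mathrm{Id}-M\operatorname{diag}(m)\big)^{-1}\mathcal I^{\mathrm{rep}},
\qquad\text{that is,}\qquad
\widehat{\mathcal I}_t=\mathcal I_t^{\mathrm{rep}}+\sum_{s>t}M_{ts}\,m_s\,\widehat{\mathcal I}_s. \tag{3}
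$$

**Theorem 1 (Resolvent identity).** *For every learner, environment and profile of Section 3, and every $t$,*
$$
\mathbb E\big[\widehat{\mathcal I}_t\mid\mathcal F_t\big]=\mathcal I_t^{\mathrm{int}}\quad\text{almost surely.}
$$

The theorem has no condition on step size, batch size, horizon or convexity. The $k$-th term of the Neumann series in (3) is the effect that passes through data collection $k$ times. There is no conflict with the replay-oracle insufficiency theorem of [1], since that oracle does not replay the action probabilities.

The matrix $M$ need not be formed. For smooth updates on $\mathbb R^d$, start from $\lambda_{T+1}=\nabla F(\theta_{T+1})$ and run
$$
\widehat{\mathcal I}_s=\langle\lambda_{s+1},\partial_wU_s\rangle,\qquad
\lambda_s=(\partial_\theta U_s)^\top\lambda_{s+1}+m_s\widehat{\mathcal I}_s\,\nabla_\theta\log\pi_s^{\theta_s}(Z_s).
$$
By the chain rule this solves (3). It is the usual backward pass with at most one extra policy gradient per round. Formally setting $W_s=m_s=1$ gives the linearized recursion of [2, 3].

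### 4.2 Exact Recollection on a Fixed Log

Finite interventions can also be carried out on the log. Let $(U',\pi')$ be a second learner that satisfies (1) and (2) in the same environment. Start it after round $t\ge0$ from an $\mathcal F_t$-measurable state $\theta'_{t+1}$. Its *feedback replay* reuses the recorded $Z_s$ and $\xi_s$:
$$
r_s=\frac{(\pi'_s)^{\theta'_s}(Z_s)}{\pi_s^{\theta_s}(Z_s)},\qquad
W_s'=q(\xi_s/r_s),\qquad
\theta'_{s+1}=U_s'(\theta_s',Z_s,W_s'). \tag{4}
$$
An interaction gains weight when the second learner would have been more likely to collect it.

**Theorem 2 (Exact recollection).** *Given $\mathcal F_t$, compare the law of $\theta'_{T+1}$ in (4) with its law when the second learner collects fresh interactions and draws fresh weights from $q$. Their total variation distance is at most*
$$
\sum_{s>t}\mathbb E\big[(p\,r_s-1)_+\mid\mathcal F_t\big].
$$
*In particular, the laws coincide if $r_s\le1/p$ almost surely for all $s>t$.*

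Now let the second learner be the first with each weight multiplied by $b_s(z)\in[0,1]$. Such an array $b$ can remove a round, a prompt or a whole task. Let $\Psi(b)$ be the expected terminal value under recollection. Let $\Phi(b)$ be the terminal value of the feedback replay started from $\theta_1$.

**Corollary 1 (Reduction to static attribution).** *Suppose that $p<1$ and that $q$ and the replay functions are $C^k$. Then $\Phi$ is a $C^k$ function computed from the fixed log and $\xi$, and $\mathbb E\,\Phi(b)=\Psi(b)$ for all $b$ near $\mathbf 1$. Every derivative of $\Phi$ at $\mathbf 1$ of order at most $k$ is unbiased for the same derivative of $\Psi$. If all policy ratios are at most $1/p$, then $\mathbb E\,\Phi(b)=\Psi(b)$ for every $b$.*

In the last case, any fixed linear combination of values and derivatives of $\Phi$ is unbiased for its interventional counterpart. This includes group deletions, Shapley values and higher-order influences. The first derivative recovers (3), because (4) gives $dW'_s=m_s\,d\log r_s$ at $b=\mathbf 1$.

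## 5 Attribution from a Single Run

### 5.1 Replay-Stable Learners

Call a learner, together with $F$, *$\eta$-stable* if on every log each $h\in\{f,\ell_1,\dots,\ell_T\}$ is $C^2$ on $[0,1]^T$ and satisfies
$$
|\partial_th|\le\eta,\qquad |\partial_t\partial_uh|\le\eta^2\quad(t\ne u). \tag{5}
$$
This condition concerns replay alone. It places no bound on $\partial_t^2h$, so an occurrence may act nonlinearly, as it does under clipping or memorization.

Throughout Sections 5.1, 5.2 and 6, we assume $\eta T\le\tau$, and the constants $c,C>0$ depend only on $\tau$. Put
$$
G=\eta^2T .
$$
Replay and intervention differ by at most $CG$ and can differ by $cG$ (Appendices B.1 and C). When $\eta T$ is of order one, $G$ has the same order as the influences themselves.

Let $\widehat\Delta_t=F(\theta'_{T+1})-F(\theta_{T+1})$, where (4) is run for the same learner after setting $w_t=0$.

**Theorem 3 (One run suffices).** *Train an $\eta$-stable learner with $q_\gamma$, where $1/T\le\gamma\le1/2$. For every $t$, almost surely,*
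$$
\mathbb E\big[(\widehat{\mathcal I}_t-\mathcal I_t^{\mathrm{int}})^2\mid\mathcal F_t\big]
+\mathbb E\big[(\widehat\Delta_t-\Delta_t^{\mathrm{int}})^2\mid\mathcal F_t\big]\le\frac{C\,G^2}{\gamma T}.
$$
*If $\eta e^{2\tau/\gamma}\le\gamma/2$, then also $\mathbb E[\widehat\Delta_t\mid\mathcal F_t]=\Delta_t^{\mathrm{int}}$.*

Accuracy is governed by the expected *number* $\gamma T$ of randomized rounds, so their fraction may tend to zero. The bound does not depend on the dimension or on the size of the interaction spaces. No context has to occur twice.

### 5.2 The Unit-Weight Target

Sparse randomization also changes the target very little.

**Corollary 2 (Unit-weight influence).** *Under the hypotheses of Theorem 3,*
$$
\mathbb E\big[(\widehat{\mathcal I}_t-\mathcal I_t^{\mathrm{unit}})^2\mid W_t=1\big]\le CG^2\Big(\gamma^2+\frac1{\gamma T}\Big).
$$
*For $T\ge8$, the choice $\gamma=T^{-1/3}$ gives the bound $CG^2T^{-2/3}$.*

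### 5.3 Long Horizons

The constant in Theorem 3 grows quickly with $\tau$. This dependence disappears when the on-policy mean dynamics contract.

Consider updates $U_s=\theta+\eta g_s(\theta,z,w)$ that preserve an open convex subset of $\mathbb R^d$, with $g_s(\theta,z,0)=0$. Let $g_s$, $\log\pi_s$ and $F$ be $C^2$. Suppose that $L$ bounds, in operator norm, $\partial_wg_s$ and the first two $\theta$-derivatives of $g_s$, $\log\pi_s$ and $F$. Write $\bar g_s(\theta)=\sum_zK_s^\theta(z)\,\mathbb E\,g_s(\theta,z,W)$.

**Theorem 4 (Horizon-free accuracy).** *Train with $q_\gamma$, where $0<\gamma\le1/2$. Suppose that for some $\kappa>0$ we have $\langle x,\nabla\bar g_s(\theta)x\rangle\le-\kappa\|x\|^2$ for all $s,\theta,x$. There are $c,C>0$, depending only on $L$ and $\kappa$, such that for $\eta\le c\gamma$ and all $t\le T$,*
$$
\mathbb E\big[(\widehat{\mathcal I}_t-\mathcal I_t^{\mathrm{int}})^2\mid\mathcal F_t\big]
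\le\frac{C\eta^4}{\gamma}(T-t)\,e^{-\kappa\eta(T-t)}\le\frac{C\eta^3}{\kappa\gamma}.
$$

The replayed dynamics are not required to contract.

## 6 The Insufficiency of Unrandomized Gradients

Call an estimator *local* if it uses $F$ only through its value and its derivatives, of all orders, at $\theta_{T+1}$. It may know the environment, the learner, the log and all training randomness. It may be biased and computationally unbounded. Replay influence, the methods of [2, 3] and the estimator (3) are all local.

**Theorem 5 (Matching lower bounds).** *Let $T\ge8$. There are a two-armed bandit, a learner, and a family of smooth functionals $F$, each making the learner $\eta$-stable, such that every local estimator $\widetilde{\mathcal I}$ satisfies the following when $W_1=1$.*

*(a) If the later weights are i.i.d. in $[0,1]$ with $\mathbb P(W\ne1)\le\gamma\le1/2$, then*
$$
\sup_F\ \mathbb E(\widetilde{\mathcal I}-\mathcal I_1^{\mathrm{int}})^2\ge\frac{c\,G^2}{1+\gamma T}.
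$$

*(b) If the later weights are chosen in $[0,1]$ by any rule, which may depend on the log but not on $F$, then*
$$
\sup_F\ \mathbb E(\widetilde{\mathcal I}-\mathcal I_1^{\mathrm{unit}})^2\ge c\,G^2\,T^{-2/3}.
$$

Thus (3) is minimax optimal among local estimators for both targets. A worst-case error of $o(G)$ for $\mathcal I^{\mathrm{int}}_t$ is attainable if and only if $\gamma T\to\infty$. With unit weights, no local method improves on the worst case of plain replay by more than a constant factor.

The hard instances use the nonlinearity that (5) permits within a single occurrence. The theorem does not cover classes that also bound $\partial_t^2h$ by $\eta^2$, or methods that evaluate $F$ at many replayed models.

The reset assumption in (1) cannot simply be dropped. Suppose that round 2 selects arm $+1$ with probability $\sigma(\eta(w_1-1))$, where $\sigma$ is the logistic function. Let every later reward equal an unknown $\omega\in\{0,1\}$ if that arm was selected, and zero otherwise. Let $F$ be $\eta$ times the weighted sum of these rewards. This learner is $\eta$-stable, and at $w_1=1$ its influence is $\omega\eta^2(T-2)\mathbb E[W]/4$. With probability one half the log carries no information about $\omega$, so every estimator has worst-case error of order $G$.

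## 7 Conclusion

With suitably randomized weights, making an interaction more likely is exactly equivalent to giving it more weight. Recollection then becomes a differentiable computation on a fixed log, and its first derivative is the resolvent of replay. The exact identities require an episodic environment, known action probabilities, and randomization during training. Single-run accuracy also requires stability. Under these conditions, any diverging number of randomized rounds closes the adaptive gap, and gradient-based attribution cannot close it with fewer.

## References

[1] A. K. Rege. Data attribution in adaptive learning. arXiv:2604.04892, 2026.

[2] R. Gould, Y. Ye, S. Russell, and J. Steinhardt. On-policy counterfactual influence. arXiv:2612.10058, 2026.

[3] S. Liu, C. Tang, Y. Hu, F. Wu, H. Zhao, and J. W. Ma. RL-IF: Tracking non-local training data influence for online reinforcement learning. arXiv:2610.28883, 2026.

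[4] S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. NeurIPS, 2019.

[5] A. Ilyas and L. Engstrom. MAGIC: Near-optimal data attribution for deep learning. Preprint, 2025.

[6] M. Al-Shedivat et al. Continuous adaptation via meta-learning in nonstationary and competitive environments. ICLR, 2018.

[7] Y. Tang. Biased gradient estimate with drastic variance reduction for meta reinforcement learning. arXiv:2112.07328, 2021.

[8] R. Vuorio, J. Beck, S. Whiteson, J. Foerster, and G. Farquhar. An investigation of the bias-variance tradeoff in meta-gradients. arXiv:2209.11303, 2022.

[9] L. Li, W. Chu, J. Langford, and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. WSDM, 2011.

[10] M. Dudík, D. Erhan, J. Langford, and L. Li. Sample-efficient nonstationary policy evaluation for contextual bandits. UAI, 2012.

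[11] C. A. Naesseth, F. J. R. Ruiz, S. W. Linderman, and D. M. Blei. Reparameterization gradients through acceptance-rejection sampling algorithms. arXiv:1610.05683, 2016.

[12] D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.

[13] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.

[14] S. Chung. Unbiased weight maximization. Preprint, 2023.

[15] J. T. Rolfe. Discrete variational autoencoders. ICLR, 2017.

## A Proofs for Section 4

Write $K_u(z)=K_u^{\theta_u}(z)$. The notation $V_u(z,w)$ displays the interaction and weight of round $u$ and suppresses the earlier rounds.

By (1), the future depends on the past only through the learner state. By (2), $V_u(z,0)$ is therefore independent of $z$. Call this value $V_u^\circ$. Then
$$
V_{u-1}=V_u^\circ+\sum_zK_u(z)\,\mathbb E\big[V_u(z,W)-V_u^\circ\big]. \tag{6}
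$$
Backward induction shows that each $V_u$ is $C^1$ in the weights. It and its derivatives are bounded, or of polynomial growth in the exponential case. Hence derivatives pass through expectations, and all variables below are integrable.

### A.1 Proof of Theorem 1

**Step 1: Integration by parts.** Let $\phi$ be $C^1$, with $\phi'$ of polynomial growth in the exponential case. The function $u\mapsto u\,[\phi(q(u))-\phi(0)]$ is absolutely continuous on $[0,1]$ and vanishes at both ends. Integrating its derivative gives
$$
\mathbb E\,\phi(W)-\phi(0)=\mathbb E\big[m\,\phi'(W)\big]. \tag{7}
$$

**Step 2: One round of feedback.** Fix $s<u$. Differentiate (6) in $w_s$, using $\partial_sK_u=K_u\,\partial_s\ell_u$ and $\sum_zK_u(z)=1$:
$$
\partial_sV_{u-1}=\sum_zK_u(z)\Big(\mathbb E\,\partial_sV_u(z,W)+\partial_s\ell_u(z)\;\mathbb E\big[V_u(z,W)-V_u^\circ\big]\Big).
$$
By (7), the last expectation equals $\mathbb E[m\,\partial_uV_u(z,W)]$. Since $\xi_u$ is independent of $Z_u$ and the past, along the run we obtain
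$$
\partial_sV_{u-1}=\mathbb E\big[\partial_sV_u+M_{su}m_u\,\partial_uV_u\mid\mathcal F_{u-1}\big]. \tag{8}
$$

**Step 3: A martingale.** Let $(a_u)_{u\ge t}$ be row $t$ of $(\mathrm{Id}-M\operatorname{diag}(m))^{-1}$. Thus
$$
a_t=1,\qquad a_u=m_u\sum_{s=t}^{u-1}a_sM_{su}\quad(u>t),
$$
and $a_u$ is $\mathcal F_u$-measurable. Define $N_u=\sum_{s=t}^ua_s\,\partial_sV_u$. For $u>t$,
$$
N_u=\sum_{s=t}^{u-1}a_s\big(\partial_sV_u+M_{su}m_u\,\partial_uV_u\big),
$$
so (8) gives $\mathbb E[N_u\mid\mathcal F_{u-1}]=N_{u-1}$. Finally, $N_t=\mathcal I_t^{\mathrm{int}}$ and $N_T=\sum_sa_s\mathcal I_s^{\mathrm{rep}}=\widehat{\mathcal I}_t$. ∎

### A.2 Proof of Theorem 2

Fix a bounded measurable function of the terminal state. Let $V'_s$ be its expected value when the second learner recollects after round $s$, evaluated along the feedback replay.

Condition on $\mathcal F_{s-1}$. Let $r(z)$ be the ratio in (4) at interaction $z$, so that the second learner's kernel is $K'_s(z)=K_s(z)r(z)$. Put $\phi(z,w)=V'_s(z,w)-V_s'^{\,\circ}$. A change of variables gives
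$$
\mathbb E[\phi(Z_s,W'_s)\mid\mathcal F_{s-1}]
=\sum_zK_s(z)\int_0^1\phi\big(z,q(u/r(z))\big)\,du
=\sum_zK'_s(z)\int_0^{1/r(z)}\phi(z,q(u))\,du .
$$
The last integrand vanishes for $u\ge p$, because $\phi(z,0)=0$. By (6), the same sum with upper limit $p$ equals $V'_{s-1}-V_s'^{\,\circ}$. Therefore
$$
\mathbb E[V'_s\mid\mathcal F_{s-1}]-V'_{s-1}
=-\sum_zK'_s(z)\int_{\min\{p,\,1/r(z)\}}^{p}\phi(z,q(u))\,du. \tag{9}
$$
If the terminal function is an indicator, then $|\phi|\le1$, and the absolute value of (9) is at most
$$
\sum_zK_s(z)\,r(z)\,\big(p-1/r(z)\big)_+=\mathbb E\big[(p\,r_s-1)_+\mid\mathcal F_{s-1}\big].
$$
Summing over $s>t$ bounds $|\mathbb E[V'_T\mid\mathcal F_t]-V'_t|$, which is the difference between the two probabilities of the chosen event. ∎

### A.3 Proof of Corollary 1

The updates $U_s(\theta,z,b_s(z)w)$ satisfy (2). For each log, induction on $s$ shows that $r_s$, $W'_s$ and finally $\Phi$ are jointly $C^k$ in $(b,\xi)$. It also shows that $r_s=1$ at $b=\mathbf 1$.

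There are finitely many logs, and $(b,\xi)$ ranges over a compact set. Since $p<1$, we have $r_s\le1/p$ for all $b$ in a fixed neighborhood of $\mathbf 1$. Theorem 2 gives $\mathbb E\,\Phi(b)=\Psi(b)$ there, and for every $b$ under the global bound on the ratios. The derivatives of $\Phi$ up to order $k$ are bounded, so they commute with the expectation. ∎

## B Proofs for Section 5

For the profile $q_\gamma$ we have $0\le m\le2/\gamma$. Identity (7) gives $\mathbb E\,m=\mathbb E\,W\le1$, and hence $\mathbb E\,m^2\le2/\gamma$.

### B.1 Two lemmas

**Lemma 1 (Stability survives recollection).** *Let $\alpha=e^\tau\eta$ and $\beta=2(1+\tau)e^{3\tau}\eta^2$. For an $\eta$-stable learner, $|\partial_sH_u|\le\alpha$ and $|\partial_r\partial_sH_u|\le\beta$ for all $u$ and all $r\ne s$. The same bounds hold for $V_u$.*

*Proof.* Let $\alpha_v$ and $\beta_v$ be the suprema of these derivatives of $H_v$ over indices, logs and weights. Put $B=H_v-H_v|_{w_v=0}$. The subtracted term does not depend on $z_v$, so $H_{v-1}=H_v|_{w_v=0}+\sum_{z_v}K_vB$. Differentiating,
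$$
\partial_sH_{v-1}=\sum_{z_v}K_v\big[\partial_sH_v+B\,\partial_s\ell_v\big],
$$
$$
\partial_r\partial_sH_{v-1}=\sum_{z_v}K_v\big[\partial_r\partial_sH_v+\partial_r\ell_v\,\partial_sB+\partial_s\ell_v\,\partial_rB+(\partial_r\ell_v\,\partial_s\ell_v+\partial_r\partial_s\ell_v)B\big].
$$
Since $w_v\le1$, we have $|B|\le\alpha_v$ and $|\partial_jB|\le\beta_v$ for $j\ne v$. Also $|\partial_vB|\le\alpha_v$.

The first identity gives $\alpha_{v-1}\le(1+\eta)\alpha_v$. As $\alpha_T\le\eta$, it follows that $\alpha_v\le\alpha$.

Now fix $r<s$. Because $\partial_j\ell_v=0$ for $j\ge v$, the derivative $\partial_vB$ contributes to the second identity only when $v=s$. Hence
$$
\sup|\partial_r\partial_sH_{v-1}|\le\sup|\partial_r\partial_sH_v|+2\eta\beta_v+2\eta^2\alpha+\eta\alpha\,\mathbf 1\{v=s\}.
$$
Sum over $v>u$ and then maximize over the pair $(r,s)$:
$$
\beta_u\le\eta^2+(1+2\tau)\eta\alpha+2\eta\sum_{v>u}\beta_v .
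$$
The discrete Gronwall inequality gives $\beta_u\le(\eta^2+(1+2\tau)\eta\alpha)e^{2\tau}\le\beta$. The bounds for $V_u$ follow by averaging over the future weights. ∎

This also bounds the gap. Summing (8) with $s=t$ gives $|\mathcal I_t^{\mathrm{int}}-\mathbb E[\mathcal I_t^{\mathrm{rep}}\mid\mathcal F_t]|\le T\eta\alpha$. Changing one later round, by way of weight zero, moves $\partial_tf$ by at most $2\eta^2$. Hence $|\mathcal I_t^{\mathrm{int}}-\mathcal I_t^{\mathrm{rep}}|\le(e^\tau+2)G$.

**Lemma 2 (Size of the cascade).** *Assume $1/T\le\gamma\le1$. Let $(A_u)_{u\ge t}$ be adapted, with $0\le A_t\le1$. Suppose that the increments $\delta_u=A_u-A_{u-1}$ satisfy*
$$
0\le\delta_u\le2\eta A_{u-1}/\gamma,\qquad \mathbb E[\delta_u\mid\mathcal F_{u-1}]\le\eta A_{u-1}.
$$
*Then*
$$
\mathbb E[A_T^4\mid\mathcal F_t]\le C,\qquad
\sum_{u>t}\mathbb E\big[(\beta A_{u-1}+\alpha\delta_u)^2\mid\mathcal F_t\big]\le C\eta^4T/\gamma .
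$$

*Proof.* Since $\eta/\gamma\le\eta T\le\tau$, we have
$$
A_u^4\le A_{u-1}^4+4\delta_uA_u^3\le A_{u-1}^4+4(1+2\tau)^3\delta_uA_{u-1}^3 .
$$
Taking conditional expectations and iterating gives $\mathbb E[A_T^4\mid\mathcal F_t]\le\exp(4\tau(1+2\tau)^3)$.

Next, $\mathbb E[\delta_u^2\mid\mathcal F_{u-1}]\le2\eta^2A_{u-1}^2/\gamma$. Each summand is therefore at most $(2\beta^2+4\alpha^2\eta^2/\gamma)\,\mathbb E[A_T^2\mid\mathcal F_t]\le C\eta^4/\gamma$. ∎

### B.2 Proof of Theorem 3

Note that $G^2/(\gamma T)=\eta^4T/\gamma$.

**Step 1: The influence.** Take $a_u$ and $N_u$ from Appendix A.1, and let $A_u=\sum_{s=t}^u|a_s|$. Then $\delta_u=|a_u|\le\eta m_uA_{u-1}$, so Lemma 2 applies. By Lemma 1,
$$
\Big|N_u-\sum_{s=t}^{u-1}a_s\,\partial_sV_u^\circ\Big|\le\beta A_{u-1}+\alpha\delta_u .
$$
The subtracted sum is $\mathcal F_{u-1}$-measurable. Thus $\operatorname{Var}(N_u\mid\mathcal F_{u-1})$ is at most the conditional second moment of the right side. Orthogonality of martingale increments and Lemma 2 give $\mathbb E[(N_T-N_t)^2\mid\mathcal F_t]\le C\eta^4T/\gamma$.

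**Step 2: The weights after a deletion.** Set $W'_s=W_s$ for $s<t$ and $W'_t=0$, and define the later weights by (4). Now let $A_u=\sum_{s\le u}|W'_s-W_s|$. By (5), $x(z)=\log r(z)$ satisfies $|x(z)|\le\eta A_{u-1}$ for every interaction $z$ at round $u$.

Given $\mathcal F_{u-1}$ and $Z_u$, we have $\delta_u=|q(\xi_ue^{-x})-q(\xi_u)|$ with $x=x(Z_u)$. Since $|vq'(v)|\le2/\gamma$ for almost every $v$, this is at most $2|x|/\gamma$.

For the mean, let
$$
Q(x)=\mathbb E\,q(\xi e^{-x})=e^x\int_0^{e^{-x}}q(v)\,dv.
$$
Then $Q'(x)=Q(x)-q(e^{-x})\in[0,1]$. Monotonicity of $q$ shows that the conditional mean of $\delta_u$ is $|Q(x)-Q(0)|\le|x|$. So Lemma 2 applies again.

**Step 3: The deletion effect.** Let
$$
D_u=V_u(Z_{1:u};W'_{1:u})-V_u(Z_{1:u};W_{1:u}),
$$
so that $D_t=\Delta_t^{\mathrm{int}}$ and $D_T=\widehat\Delta_t$. Let $D_u^\circ$ be the same difference with both round-$u$ weights set to zero. It is $\mathcal F_{u-1}$-measurable.

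Replacing $W'_u$ by $W_u$ changes $D_u$ by at most $\alpha\delta_u$. Lowering this common weight to zero then changes it by at most $\beta A_{u-1}$. Hence $|D_u-D_u^\circ|\le\beta A_{u-1}+\alpha\delta_u$. As in Step 1, the martingale part of $D_T-D_t$ has conditional second moment at most $C\eta^4T/\gamma$.

It remains to bound the drift $d_u=\mathbb E[D_u-D_{u-1}\mid\mathcal F_{u-1}]$. The second term of $D_u$ is a martingale. The drift of the first is (9), where now $|\phi|\le\alpha$. Since $p=1-\gamma/2$,
$$
(p-e^{-x})_+\le(x-\gamma/2)_+\le x^2/(2\gamma).
$$
Therefore $|d_u|\le\alpha\eta^2A_T^2/(2\gamma)$, and
$$
\mathbb E\Big[\Big(\sum_{u>t}d_u\Big)^2\Bigm|\mathcal F_t\Big]\le\frac{C\eta^6T^2}{\gamma^2}
=\frac{C\eta^4T}{\gamma}\cdot\frac{(\eta T)^2}{\gamma T}\le\frac{C\tau^2\eta^4T}{\gamma}.
$$
This proves the error bound.

Finally, $A_T\le(1+2\eta/\gamma)^T\le e^{2\tau/\gamma}$ always. If $\eta e^{2\tau/\gamma}\le\gamma/2$, then $x(z)\le\gamma/2$ throughout, and every $d_u$ is zero. ∎

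### B.3 Proof of Corollary 2

We have $\mathcal I_t^{\mathrm{int}}=\mathbb E[\partial_tH_t(Z_{1:t};W)\mid\mathcal F_t]$. On the event $W_t=1$, Lemma 1 gives
$$
|\mathcal I_t^{\mathrm{int}}-\mathcal I_t^{\mathrm{unit}}|\le\beta\,\mathbb E[S\mid\mathcal F_t],\qquad S=\#\{s\ne t:W_s\ne1\}.
$$
The count $S$ is binomial and independent of $W_t$, with $\mathbb E\,S^2\le\gamma T+\gamma^2T^2\le2\gamma^2T^2$. By Jensen's inequality, the mean square of the left side given $W_t=1$ is at most $CG^2\gamma^2$. Combining this with Theorem 3 proves the claim. ∎

### B.4 Proof of Theorem 4

Here all constants depend only on $L$ and $\kappa$. Let $v_s(\theta)$ be the expected terminal value from state $\theta$ before round $s$. Put
$$
\alpha_s=\sup\|\nabla v_s\|,\qquad \beta_s=\sup\|\nabla^2v_s\|,\qquad \varrho=1-\kappa\eta/2,
$$
and take $c$ small enough that $\varrho\ge1/2$. For one round started at $\theta$, write $\ell=\log\pi_s^\theta(Z)$, $\theta^+=\theta+\eta g$, and
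$$
P=\mathrm{Id}+\eta\,\partial_\theta g,\qquad J=P+\eta\,m\,\partial_wg\,(\nabla\ell)^\top .
$$
Fix a unit vector $x$. Let $k=\langle\nabla\ell,x\rangle$ and $\phi=v_{s+1}$. Differentiating $\sum_zK_s^\theta(z)=1$ shows that $k$ and $k^2+\nabla^2\ell[x,x]$ have mean zero.

**Step 1: Contraction in mean square.** By (7), $\mathbb E\,J=\mathrm{Id}+\eta\nabla\bar g_s$. Also $\|J-\mathrm{Id}\|\le C\eta(1+m)$. For $c$ small enough,
$$
\mathbb E\|Jx\|^2\le1-2\kappa\eta+C\eta^2/\gamma\le\varrho^2. \tag{10}
$$

**Step 2: The gradient of the value.** Again by (7),
$$
\langle\nabla v_s,x\rangle=\mathbb E\big[\langle\nabla\phi(\theta^+),Px\rangle+k\,(\phi(\theta^+)-\phi(\theta))\big]=\mathbb E\langle\nabla\phi(\theta^+),Jx\rangle .
$$
Thus $\alpha_s\le\varrho\,\alpha_{s+1}$, and so $\alpha_s\le L\varrho^{T+1-s}$.

**Step 3: The Hessian of the value.** Direct differentiation gives
$$
\nabla^2v_s[x,x]=\mathbb E\Big[\nabla^2\phi(\theta^+)[Px,Px]+\eta\langle\nabla\phi(\theta^+),\partial_\theta^2g[x,x]\rangle+2k\langle\nabla\phi(\theta^+),Px\rangle+(k^2+\nabla^2\ell[x,x])\phi(\theta^+)\Big].
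$$
The second term is $O(\eta\alpha_{s+1})$. So is the mean of the fourth, after subtracting $\phi(\theta)$ and using $\|g\|\le L$. Up to the same error, the mean of the third is
$$
2\,\mathbb E\big[k\langle\nabla\phi(\theta^+)-\nabla\phi(\theta),x\rangle\big]=2\eta\,\mathbb E\big[k\,m\,\nabla^2\phi(\theta^+)[\partial_wg,x]\big],
$$
by (7). Since $Jx=Px+\eta mk\,\partial_wg$, it follows that
$$
\nabla^2v_s[x,x]=\mathbb E\,\nabla^2\phi(\theta^+)[Jx,Jx]+O(\eta^2\beta_{s+1}/\gamma)+O(\eta\alpha_{s+1}).
$$
Using the first inequality in (10), and decreasing $c$ if necessary, we get $\beta_s\le\varrho^2\beta_{s+1}+C\eta\alpha_{s+1}$. Because $\varrho-\varrho^2\ge\kappa\eta/4$, induction gives $\beta_s\le C\varrho^{T+1-s}$.

**Step 4: The variance.** Let $\Gamma_{u+1}=\sum_{s=t}^ua_s\,\partial_s\theta_{u+1}$. The recursion for $a_u$ gives $\Gamma_{t+1}=\eta\,\partial_wg_t$ and $\Gamma_{u+1}=J_u\Gamma_u$. By (10),
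$$
\mathbb E[\|\Gamma_u\|^2\mid\mathcal F_t]\le L^2\eta^2\varrho^{2(u-t-1)}.
$$
The martingale of Appendix A.1 is $N_u=\langle\nabla v_{u+1}(\theta_{u+1}),\Gamma_{u+1}\rangle$. Steps 2 and 3 give
$$
\big|N_u-\langle\nabla v_{u+1}(\theta_u),\Gamma_u\rangle\big|\le C\eta(1+m_u)\,\varrho^{T-u}\,\|\Gamma_u\|.
$$
The subtracted term is $\mathcal F_{u-1}$-measurable. Each of the $T-t$ martingale increments therefore has second moment, given $\mathcal F_t$, at most $C\eta^4\varrho^{2(T-t)}/\gamma$. Sum these bounds and use $\varrho^2\le e^{-\kappa\eta}$. The last inequality of the theorem follows from $ye^{-y}\le1$. ∎

## C Proof of Theorem 5

**Step 1: The learner.** The state is a vector $x\in\mathbb R^T$, initially zero. Round 1 has a single possible interaction and sets $x_1=w_1$. Each round $s\ge2$ draws an arm $z_s\in\{-1,1\}$ with probability $\sigma(\eta z_s(x_1-1))$ and sets $x_s=w_sz_s$.

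Conditions (1) and (2) hold. Each $\ell_s$ depends on the weights only through $w_1$, and $|\partial_1\ell_s|\le\eta$. The mean of $Z_s$ is $\tanh(\eta(w_1-1)/2)$, whose derivative at $w_1=1$ is $\eta/2$.

**Step 2: The functionals.** Fix a smooth, odd, nondecreasing $\psi$ that equals one on $[1/2,\infty)$. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Let $c_0\ge1$ bound their first two derivatives, and put
$$
c_1=\frac1{(1+\tau)c_0^3},\qquad n=T^{2/3}.
$$
For $y\in\mathbb R$, bits $e_2,\dots,e_T\in\{0,1\}$ and $\omega\in\{-1,0,1\}$, define
$$
F(x)=y+c_1\eta\sum_{s\ge2}e_s\psi(x_s)+c_1\,\omega\,\eta^2n\,(x_1-1)\,\chi\Big(\frac1n\sum_{s\ge2}\chi(x_s)\Big).
$$
On $[0,1]^T$ we have $|\partial_1f|\le c_1\eta^2n$ and, for $s\ge2$, $|\partial_sf|\le c_1\eta(c_0+\eta c_0^2)$. The mixed derivatives are at most $c_1\eta^2c_0^3$. Since $\eta\le\eta n\le\tau$, condition (5) holds.

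Using $\chi(\pm1)=0$ and the oddness of $\psi$, the targets at $w_1=1$ are
$$
\mathcal I_1^{\mathrm{unit}}=\frac{c_1\eta^2}2\sum_{s\ge2}e_s+c_1\omega\eta^2n,\qquad
\mathcal I_1^{\mathrm{int}}=\frac{c_1\eta^2}2\,\mathbb E\psi(W)\sum_{s\ge2}e_s\quad\text{if }\omega=0. \tag{11}
$$

**Step 3: What the estimator sees.** We bound the maximum risk from below by a Bayes risk. Draw $\mu$ uniformly from $[0,1]$ and, given $\mu$, draw the bits independently with mean $\mu$. Independently, draw $y$ uniformly from $[-2\eta T,2\eta T]$. Set $\omega=0$ in part (a), and let $\omega$ be an independent uniform sign in part (b).

The run does not depend on $F$, so we may condition on it. Let $\mathcal J=\{s\ge2:W_s<1/2\}$ and $j=|\mathcal J|$.

At the terminal state, $|F(x)-y|\le\eta T$. The event $|F(x)|\le\eta T$ therefore has probability one half for every $(e,\omega)$. On this event $F(x)$ is uniform and independent of $(e,\omega)$. We restrict to the event, which costs a factor of two.

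The derivatives of $F$ at $x$ involve only the bits indexed by $\mathcal J$. If $j\ge n$, the last term of $F$ vanishes to all orders at $x$, so they do not involve $\omega$ either.

Under the uniform prior, the expected posterior variance of $\mu$ after $j$ bits is $1/(6(j+2))$. The unseen bits have conditional mean $\mu$, so the law of total variance gives
$$
\mathbb E\operatorname{Var}\Big(\sum_{s\ge2}e_s\Bigm|e_{\mathcal J}\Big)\ge\frac{(T-1-j)^2}{6(j+2)}. \tag{12}
$$

**Step 4: Part (a).** Here $\mathbb E\psi(W)\ge1/2$ and $\mathbb E\,j\le\gamma(T-1)\le(T-1)/2$. The right side of (12) is convex and decreasing in $j$ on $[0,T-1]$. By (11) and Jensen's inequality, the Bayes risk is at least
$$
\frac12\Big(\frac{c_1\eta^2}4\Big)^2\frac{(T-1)^2}{24(\gamma T+2)}\ge\frac{c\,G^2}{1+\gamma T}.
$$

**Step 5: Part (b).** If $j\ge n$, then $\omega$ is independent of the bits and of everything observed. The conditional risk is at least $\frac12(c_1\eta^2n)^2$.

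If $j<n$, reveal $\omega$ to the estimator. Since $T\ge8$, we have $T-1-n\ge3T/8$. By (11) and (12), the conditional risk is at least
$$
\frac12\Big(\frac{c_1\eta^2}2\Big)^2\frac{(3T/8)^2}{6(n+2)}.
$$
Both bounds are at least $c\,\eta^4T^{4/3}=c\,G^2T^{-2/3}$, whatever the weights. ∎

The same learner, run with unit weights, justifies the first two rows of the table in Section 2.1. With $\omega=0$ and all bits equal to one, replay returns zero while the interventional influence is $c_1\eta^2(T-1)/2$. With $F(x)=\frac\eta2\sum_{s\ge2}x_s^2$, the centered score estimator of [1] equals $\frac{\eta^2(T-1)}4\sum_{s\ge2}Z_s$, whose standard deviation is of order $G\sqrt T$.
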